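# LATENT QUERY SYNTHESIS IS COMPUTATIONALLY EQUIVALENT TO SMOOTHED LEARNING FROM A LIBRARY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Query synthesis lets a learner perturb the latent code of a molecule, decode it, and have the result evaluated. We determine how much computation this access saves when neither the evaluator nor the reference distribution follows a known model. For an encoder with Gaussian noise, we reduce agnostic learning of one-hidden-layer networks, in polynomial time, to smoothed agnostic learning of one halfspace from a random labeled library. The reduction holds for every decoder and every reference distribution with bounded second moments. A converse reduction turns any query learner into a smoothed library learner, even if its queries are adaptive and unrestricted. For subgaussian encoder means of scale $\kappa$ relative to the noise, excess error $\varepsilon$ over the best halfspace is attainable in dimension $p$ in time $p^{O(\kappa^2\log(\kappa/\varepsilon))}$. For arbitrary means with bounded coordinates, inverse-polynomial error is attainable in time $\exp(\widetilde O(\sqrt p))$. If noisy parities are hard, the first exponent is optimal up to a constant and the second up to logarithms. At error $p^{-2}$, learning from a library alone requires time $2^{p^{0.99}}$ in both cases under a standard lattice assumption.

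## 1 INTRODUCTION

A molecular generator gives an active learner access to compounds outside its library. Influence-guided Molecular Query Synthesis (iMQS) starts from a stored latent code, searches for a code whose label should lower a reference loss, and decodes it for evaluation (Anonymous, 2026). It trains a network with one hidden layer on labels from a much more complex oracle. Its analysis covers one refit of the final layer, and its measured advantage over library selection varies between tasks. A basic question remains: what can a learner achieve with latent queries that it cannot achieve with a library?

Existing theory addresses two extremes. Under arbitrary input distributions, queries give no computational advantage in agnostic learning (Feldman, 2009). Under the standard Gaussian, they permit learning a halfspace to excess error $\varepsilon$ in time $\mathrm{poly}(p)\,2^{\mathrm{poly}(1/\varepsilon)}$ (Diakonikolas et al., 2024). The codes of a variational autoencoder (VAE) lie between these extremes. Each code is Gaussian around its encoder mean, but the means of the reference molecules have an unknown distribution that may be far from the prior.

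We show that the encoder noise divides the problem in two. Latent queries locate the useful frequencies of the prediction error in polynomial time, up to a resolution set by that noise. The remaining task is to compete, using random labeled examples, with a halfspace blurred by the same noise. This is the smoothed agnostic problem of Chandrasekaran et al. (2024). Conversely, any query learner can be used to solve that problem. The two problems are therefore polynomially equivalent on every family of reference distributions closed under two simple operations. Section 4 gives the precise statement.

We apply the equivalence to two families. For subgaussian means, it replaces the exponential dependence on $1/\varepsilon$ by a quasi-polynomial one and removes the requirement of Gaussian inputs. For arbitrary bounded means, it gives a subexponential algorithm. In both cases we prove conditional lower bounds that match or nearly match. The results concern the query access used by iMQS, and the learner we analyze is a different procedure.

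## 2 Related work

**Agnostic learning with queries.** The closest algorithmic result is that of Diakonikolas et al. (2024), who estimate gradients to reduce the dimension under the standard Gaussian. Their bound is better than ours for constant $\varepsilon$ and Gaussian inputs, but is exponential at inverse-polynomial accuracy. Diakonikolas et al. (2026) obtain error $O(\mathrm{OPT})+\varepsilon$ for one ReLU under the Gaussian. Chen et al. (2021) learn shallow ReLU networks from exact queries, and Liu (2025) recovers sums of ridge functions from an oracle with small uniform error. Wang & Dughmi (2026) study label savings from synthesis in the realizable case. We compete with the best network for an arbitrary oracle and an unknown distribution.

**Smoothed learning.** Klivans & Meka (2013) learn functions of halfspaces under Gaussian perturbations of subexponential distributions. Chandrasekaran et al. (2024) instead perturb the input of the comparator. Koehler & Wu (2025) improve the upper bounds in this model, and Diakonikolas & Kane (2026) prove nearly matching statistical query lower bounds. These works use random examples. Our reduction converts any smoothed learner into a query learner that competes with unblurred predictors.

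**Fourier search and residual fitting.** Goldreich & Levin (1989) and Kushilevitz & Mansour (1993) use queries to find large Fourier coefficients on the hypercube. Liu (2025) develops a Euclidean search for spectra concentrated near lines. Our search adapts Rackoff's proof of the Goldreich–Levin theorem, which guesses the hidden frequency's action on a few random shifts (Goldreich, 2001, Section 2.5). The outer loop is multiaccuracy boosting (Hébert-Johnson et al., 2018), with additional tests that yield loss guarantees as in Gopalan et al. (2023).

## 3 Filtered synthesis: generating queries for learning

Each cycle seeks a function correlated with the current prediction error. Queries around encoder means propose frequencies, and a library learner corrects the remaining low-frequency error in each proposal.

### 3.1 Preliminaries

A random reference molecule has encoder mean $c\sim\nu$ on $\mathbb R^p$, where $p\ge2$. We measure lengths in units of the encoder noise, so its code is

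$$z=c+g,\qquad g\sim N(0,I_p).$$

Write $\mu$ for the law of $z$. Molecule-dependent covariances at least $I_p$ are covered by moving the excess noise into $c$. The learner knows only a number $K\ge1$ such that $\mathbb E(w\cdot z)^2\le K^2$ for every unit vector $w$.

A query at $z$ decodes the vector and evaluates the result. It returns a label in $[-1,1]$ with mean $f(z)$, independently across calls. Invalid decodes receive a default label. The function $f$ is measurable and otherwise arbitrary. We count arithmetic operations, elementary functions, random draws, and oracle calls at unit cost. A learner's time bound also bounds the time needed to evaluate its output.

Let $\mathcal H$ contain the halfspaces $s(z)=\operatorname{sign}(w\cdot z-b)$ and the constants $\pm1$. In both problems below, the output $q$ takes values in $[-1,1]$.

**The synthesis problem $\mathrm{Syn}(\nu,\varepsilon)$.** Given independent draws from $\nu$ and arbitrary queries, return, with probability at least $0.9$, a function $q$ satisfying

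$$\mathbb E_\mu[fq]\ \ge\ \sup_{s\in\mathcal H}\mathbb E_\mu[fs]-\varepsilon. \tag{1}$$

For binary labels and binary $q$, this means classification error within $\varepsilon/2$ of the best halfspace.

**The smoothed library problem $\mathrm{Lib}(\pi,\varepsilon)$.** Given independent examples $(x,Y)$ with $x\sim\pi$ and arbitrary $Y\in\{\pm1\}$, return, with probability at least $2/3$, a function $q$ satisfying

$$\mathbb E[Yq(x)]\ \ge\ \sup_{s\in\mathcal H}\mathbb E[Ys(x+g)]-\varepsilon. \tag{2}$$

Here $g\sim N(0,I_p)$ is independent of $(x,Y)$. Only the comparator receives this extra noise.

We also compare with networks. For an activation $\psi:\mathbb R\to\mathbb R$, put

$$\|\psi\|_K=|\psi(0)|+\min\{\operatorname{TV}(\psi),\,K\operatorname{Lip}(\psi)\},$$

where TV denotes total variation. Let $\mathcal N_B$ contain all finite sums $\sum_j\psi_j(w_j\cdot z)$ with unit vectors $w_j$ and $\sum_j\|\psi_j\|_K\le B$. Width is unrestricted. A threshold, sigmoid, or tanh unit with output weight $a$ costs at most $3|a|$, whatever its input weights. The unit $a\operatorname{ReLU}(w\cdot z-b)$ costs at most $|a|(K|w|+|b|)$.

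### 3.2 The frequency estimate

For a predictor $h$ with values in $[-1,1]$, let $r=(f-h)/2$. Moving $h$ in direction $v$ reduces the reference squared loss at rate $4\mathbb E[rv]$. A query with label $y$ gives the unbiased evaluation $(y-h(z))/2$ of $r(z)$.

If a halfspace correlates with $r$, then so does a wave $e^{i\xi\cdot z}$ (Lemma B.2). We estimate $\xi$ by the following trial. Given $M\ge2$, let $n$ be the least integer with $1.7^n\ge16000M^5$, and set $\eta=1/(2M)$ and $\lambda=\sqrt{1-\eta^2}$. Draw a mean $c\sim\nu$, standard Gaussian shifts $a_1,\dots,a_n$, and uniform phases $\varphi\in[0,2\pi)^n$. For $x\in\mathbb R^p$ and $\tau\in\{\pm1\}^n$, define

$$X_\tau=\frac{x}{\sqrt2}+\frac1{\sqrt{2n}}\sum_{j=1}^n\tau_ja_j. \tag{3}$$

Keep $c,a,\varphi$ fixed. Draw independent standard Gaussian vectors $x,e,e'$ and uniform sign vectors $\tau,\tau'$. Let $R$ and $R'$ be residual evaluations at $c+\lambda X_\tau+\eta e$ and $c+\lambda X_{\tau'}+\eta e'$. The trial averages over many such pairs to estimate

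$$\widetilde\xi=\frac{\lambda^2}{\eta}\cdot
\frac{\mathbb E\big[RR'\sin((\tau-\tau')\cdot\varphi)\,e'\big]}
{\mathbb E\big[RR'\cos((\tau-\tau')\cdot\varphi)\big]}. \tag{4}$$

It returns the empirical ratio $\widehat\xi$, or zero if the denominator vanishes. When the phases approximately match those of $\xi$ along the shifts, the average suppresses frequencies far from $\xi$. Since $n=O(\log M)$, random phases match with inverse-polynomial probability. Lemma A.1 shows that a successful trial has error $O(\sqrt{\log M})$ in every dimension.

### 3.3 From the frequency estimate to a predictor

This error is too large for the wave at $\widehat\xi$ itself to be reliably useful. However, $r(z)e^{-i\widehat\xi\cdot z}$ correlates with a wave of frequency $O(\sqrt{\log M})$. Blurring weakens such a wave by only a polynomial factor, so a smoothed library learner can detect it. Algorithm 1 combines the two steps.

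**Algorithm 1** Filtered synthesis

*Require:* draws from $\nu$; the oracle; a learner for $\mathrm{Lib}(\mu,\gamma)$; parameters $\varepsilon,B,K,\gamma$.

Set $\delta=(\varepsilon/(32B))^2$, $M=512K\delta^{-5/2}$, and $h=0$. Repeat at most $\lceil\gamma^{-2}\rceil+1$ times, using fresh queries in each cycle:

1. Run $M^{O(1)}\log(1/\gamma)$ trials for $r=(f-h)/2$.
2. For each returned $\widehat\xi$ and each $\chi\in\{\cos(\widehat\xi\cdot z),\sin(\widehat\xi\cdot z)\}$, form examples with $z\sim\mu$ and binary labels of conditional mean $r(z)\chi(z)$. Run the library learner $O(\log(1/\gamma))$ times. For each output $q$, add $q\chi$ to a candidate list.
3. Add $\pm h$ and $\pm\operatorname{sign}h$. Estimate $\mathbb E[rv]$ to within $\gamma/4$ for every candidate $v$.
4. If no estimate reaches $3\gamma/4$, stop. Otherwise choose such a $v$ and replace $h$ by $h+\gamma v$, clipped to $[-1,1]$.

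Return $h$.

The binary labels in step 2 come from randomized rounding of one residual evaluation multiplied by $\chi(z)$.

## 4 Theoretical analysis

The converse uses one further definition. For an integer $D$, set $N=\lceil e^{D/100}\rceil$. Draw independent means $c_1,\dots,c_N\sim\nu$ and uniform tags $t_1,\dots,t_N\in\{\pm1\}^D$. The *tagged sample* $\nu^{[D]}$ is the uniform distribution on the points $(c_j,t_j)\in\mathbb R^{p+D}$.

**Theorem 4.1.** *There is a universal constant $C$ such that the following hold for every $\nu$ as in Section 3.1, every $B\ge1$, and every $\varepsilon\in(0,1/2]$.*

*(a) Let $\gamma=(\varepsilon/(2BK))^C$, and suppose $\mathrm{Lib}(\mu,\gamma)$ can be solved in time $T$. For every oracle, Algorithm 1 runs in time $\mathrm{poly}(p,1/\gamma,T)$ and, with probability at least $0.9$, returns $h$ such that*

$$|\mathbb E_\mu[(f-h)u]|\le\varepsilon/4
\quad\text{for all }u\in\mathcal N_B\cup\mathcal H\cup\{h,\operatorname{sign}h\}. \tag{5}$$

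*Consequently, $\operatorname{sign}h$ satisfies equation 1, and*

$$\mathbb E_\mu(f-h)^2\le\inf_{u\in\mathcal N_B}\mathbb E_\mu(f-u)^2+\varepsilon. \tag{6}$$

*All queries can be drawn before any label is observed, and each has law $\mu$.*

*(b) Let $D\ge C\log(2T/\varepsilon)$, and fix an algorithm with running time $T$. Suppose that, with probability at least $0.99$ over $\nu^{[D]}$, it solves $\mathrm{Syn}(\nu^{[D]},\varepsilon)$ for every deterministic binary oracle. Then $\mathrm{Lib}(\nu,2\varepsilon)$ can be solved in time $\mathrm{poly}(p,D,T,1/\varepsilon)$.*

**Interpretation.** Part (a) turns a guarantee against one blurred halfspace into a guarantee against all unblurred networks of polynomial norm. Part (b) shows that a query learner must also solve the blurred problem. The reductions change the distribution only by adding encoder noise or by taking a tagged sample. For a family closed under these operations, the two problems are polynomially equivalent, with a polynomial change in accuracy. A single known distribution can be easier than its family. The oracle in part (b) corresponds to an autoencoder that reconstructs its reference molecules and produces nothing else. Both parts are unconditional, and Section B proves them.

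## 5 CONSEQUENCES

### 5.1 Two families of reference distributions

For $\kappa\ge1$, let $\mathcal G_\kappa$ contain the subgaussian distributions satisfying $(\mathbb E|w\cdot c|^k)^{1/k}\le\kappa\sqrt k$ for all unit $w$ and $k\ge2$. Let $\mathcal B_\kappa$ contain all distributions on $[-\kappa,\kappa]^p$. Neither family requires independence, unimodality, or a known density.

**Theorem 5.1.** *Equations 1, 5, and 6 can be attained with probability at least $0.9$ in time*

$$p^{O(\kappa^2\log(2\kappa B/\varepsilon))}\ \text{ on }\mathcal G_\kappa,
\qquad
p^{O(\kappa\sqrt{pL}+L)}\ \text{ on }\mathcal B_\kappa,$$

*where $L=\log(2p\kappa B/\varepsilon)$.*

The lower bounds use noisy parity. An example consists of uniform $b\in\{\pm1\}^m$ and the label $\prod_{i\in S}b_i$, flipped with probability $1/4$. The task is to distinguish such examples, for an unknown nonempty $S$, from examples with independent uniform labels.

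**Assumption 5.2.** *There are constants $c_0,k_0>0$ such that, for large $m$, this task requires time $m^{c_0k}$ when $|S|=k\in[k_0,\sqrt m]$, and time $2^{c_0m/\log m}$ when $S$ is unrestricted.*

The assumption says that the exponents of known algorithms are optimal up to constants (Valiant, 2015; Blum et al., 2003).

**Theorem 5.3.** *Under Assumption 5.2, there are constants $\kappa_0,\varepsilon_0$ such that the following hold for large $p$, $\kappa\ge\kappa_0$, and $\kappa^2\log(1/\varepsilon)\le\sqrt p$.*

*(a) If $\varepsilon\le\min\{\varepsilon_0,\kappa^{-4}\}$, solving $\mathrm{Syn}(\nu,\varepsilon)$ for all $\nu\in\mathcal G_\kappa$ requires time $p^{\Omega(\kappa^2\log(1/\varepsilon))}$.*

*(b) If $\varepsilon\le p^{-2}$, solving it for all $\nu\in\mathcal B_\kappa$ requires time $\exp\big(\Omega(\kappa\sqrt{p\log(1/\varepsilon)}/\log p)\big)$.*

Part (a) includes constant $\varepsilon$. Hence a running time with a fixed exponent of $p$, as obtained by Diakonikolas et al. (2024) for the Gaussian, cannot extend to this family.

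### 5.2 Comparison with library selection

A method that selects from a random library can be simulated by labeling every item it inspects. Time lower bounds for random examples therefore apply to it. Under subexponential hardness of Learning with Errors, Diakonikolas et al. (2023) show that agnostically learning halfspaces under $N(0,I_p)$ to excess error $p^{-2}$ requires time $2^{p^{0.99}}$. This is the case $c=0$, which belongs to both families. Table 1 summarizes the comparison.

Table 1: Time to compete with the best halfspace at $\varepsilon=p^{-2}$, for a large constant $\kappa$. Lower bounds use the stated assumptions.

| Encoder means | Library selection | Query synthesis |
|---|---|---|
| Subgaussian | at least $2^{p^{0.99}}$ | $p^{\Theta(\log p)}$ |
| Arbitrary, with bounded coordinates | at least $2^{p^{0.99}}$ | $\exp(\widetilde\Theta(\sqrt p))$ |

### 5.3 Deeper predictors

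The exponent depends only logarithmically on $B$, which allows larger comparison classes.

**Corollary 5.4.** *Let $\nu\in\mathcal G_\kappa$.*

*(a) Consider all functions $U(Wz)$, where $W$ has $k$ orthonormal rows and $U:\mathbb R^k\to[-1,1]$ is $\Lambda$-Lipschitz with $\Lambda\ge1$. For every oracle, squared loss within $\varepsilon$ of the best such function is attainable in time $p^{O(\kappa^2k\log(2k\kappa\Lambda/\varepsilon))}$.*

*(b) If the oracle is an intersection of $k$ halfspaces, or a majority of an odd number $k$ of halfspaces, classification error $\varepsilon$ is attainable in time $p^{O(\kappa^2\log(2k\kappa/\varepsilon))}$.*

Part (a) includes bounded Lipschitz networks of any depth with $k$ first-layer units.

## 6 Conclusion

Gaussian encoder noise determines the computational value of latent query synthesis. Queries locate useful frequencies in polynomial time, and what remains is smoothed learning from a library. This equivalence gives algorithms for broad families of unknown reference distributions, with running times that are optimal or nearly optimal under noisy parity assumptions.

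The savings concern computation. The polynomial overhead is large, the output need not be a network from the comparison class, and loss is measured on sampled codes rather than encoder means. Whether a practical acquisition rule can realize these savings at small evaluation budgets remains open.

## A Derivation of the frequency estimate

Here $\|\cdot\|$ is the $L^2$ norm under the standard Gaussian. We use two standard facts about the Hermite expansion $F=\sum_kF_k$ of a complex function. First, $\|\nabla F\|^2=\sum_kk\|F_k\|^2$, and differentiation lowers the degree by one. Second, if $X,X'$ are jointly Gaussian and standard with cross-covariance $\rho I$, then

$$\mathbb E\big[F(X)\overline{F(X')}\big]=\sum_k\rho^k\|F_k\|^2. \tag{7}$$

**Lemma A.1.** *Let $|r|\le1$ and $M\ge2$. Suppose $|\xi|\le M$ and $|\mathbb E_\mu[r(z)e^{-i\xi\cdot z}]|\ge1/M$. A trial using $\mathrm{poly}(p,M)$ query pairs returns $\widehat\xi$ with $|\widehat\xi-\xi|\le6\sqrt n$, with probability at least $M^{-O(1)}$.*

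*Proof.* **Choosing a mean.** The quantity $|\mathbb E_g[r(c+g)e^{-i\xi\cdot g}]|$ is at most one and has mean at least $1/M$ over $c$. It is therefore at least $1/(2M)$ with probability at least $1/(2M)$. Fix such a $c$, and define

$$\widetilde r(x)=\mathbb E_e\,r(c+\lambda x+\eta e),\qquad
\xi'=\xi/\lambda,\qquad F(x)=\widetilde r(x)e^{-i\xi'\cdot x}.$$

Given $g=\lambda x+\eta e$, the vector $x$ has law $N(\lambda g,\eta^2I)$. Thus

$$\mathbb EF=e^{-\eta^2|\xi'|^2/2}\,\mathbb E_g[r(c+g)e^{-i\xi\cdot g}].$$

Since $\lambda^2\ge15/16$, the prefactor is at least $e^{-2/15}>2/3$. Differentiating the Gaussian density gives

$$\nabla\widetilde r(x)=\frac\lambda\eta\,\mathbb E_e[r(c+\lambda x+\eta e)\,e], \tag{8}$$

whose length is at most $2M$. Hence

$$|F|\le1,\qquad|\nabla F|\le4M,\qquad|\mathbb EF|\ge1/(3M).$$

**Matching the phases.** Let $\theta_j\in(-\pi,\pi]$ equal $\varphi_j-\xi'\cdot a_j/\sqrt{2n}$ modulo $2\pi$. The vector $\theta$ is uniform and independent of the shifts. With probability $(4\pi)^{-n}$, every $|\theta_j|\le1/4$. Condition on such a $\theta$, which leaves the shifts independent and Gaussian. Define

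$$G(x)=\mathbb E_\tau\big[\widetilde r(X_\tau)e^{-i\tau\cdot\varphi}\big],\qquad
H(x)=\mathbb E_\tau\big[F(X_\tau)e^{-i\tau\cdot\theta}\big].$$

Equation 3 gives $G(x)=e^{i\xi'\cdot x/\sqrt2}H(x)$. Each $X_\tau$ is standard Gaussian over $(x,a)$, so

$$|\mathbb E_{a,x}H|=|\mathbb EF|\prod_j\cos\theta_j\ \ge\ \beta:=\frac{0.96^n}{3M}.$$

Because $|H|\le1$, it follows that

$$\Pr_a\{\|H\|\ge\beta/2\}\ge\beta/2. \tag{9}$$

**Suppressing high degrees.** Split $F=F_\le+F_>$ at Hermite degree $4n$, and let $H=H_\le+H_>$ be the induced decomposition. For fixed shifts, $H_\le$ is a polynomial in $x$ of degree at most $4n$.

If $\tau$ and $\tau'$ differ in $\Delta$ positions, then $X_\tau$ and $X_{\tau'}$ have correlation $\rho=1-\Delta/n\in[0,1]$. For independent uniform signs,

$$\mathbb E\rho^{4n}\le\mathbb Ee^{-4\Delta}=\Big(\frac{1+e^{-4}}2\Big)^n\le0.51^n.$$

Both $F_>$ and $\nabla F_>$ contain only degrees at least $4n$, and their squared norms are at most $1$ and $16M^2$. Expand the squared norms of $H_>$ and $\nabla H_>$ as averages over $\tau,\tau'$. Apply equation 7 and bound each phase factor by one. The gradient carries a further factor $1/\sqrt2$, so

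$$\mathbb E_a\big[\|H_>\|^2+\|\nabla H_>\|^2\big]\le(1+8M^2)\,0.51^n\le\beta^3/64.$$

The last step uses $0.96^3/0.51>1.7$ and $1.7^n\ge16000M^5$. By Markov's inequality, the bracket exceeds $\beta^2/16$ with probability at most $\beta/4$. Together with equation 9, this shows that with probability at least $\beta/4$,

$$\|H\|\ge\beta/2,\qquad\|H_>\|\le\|H\|/2,\qquad\|\nabla H_>\|\le\|H\|/2.$$

On this event, $\|H_\le\|\le\frac32\|H\|$, and therefore

$$\|\nabla H\|\le2\sqrt n\,\|H_\le\|+\tfrac12\|H\|\le\tfrac72\sqrt n\,\|H\|.$$

**Reading the frequency.** Differentiating the relation between $G$ and $H$ gives

$$\sqrt2\,\frac{\operatorname{Im}\mathbb E_x[\overline G\nabla G]}{\|G\|^2}
=\xi'+\sqrt2\,\frac{\operatorname{Im}\mathbb E_x[\overline H\nabla H]}{\|H\|^2}.$$

By Cauchy–Schwarz, the last term has length at most $5\sqrt n$. Now expand the left side using equation 8 and the independence of the two oracle calls. Its product with $\lambda$ is exactly $\widetilde\xi$, and the denominator in equation 4 is $\|G\|^2\ge\beta^2/4$. Thus $|\widetilde\xi-\xi|\le5\sqrt n$.

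The variables averaged in equation 4 have second moments at most $p$ and $1$. The quantities $1/\eta$, $1/\beta$, and $|\widetilde\xi|$ are $M^{O(1)}$. By Chebyshev's inequality, $\mathrm{poly}(p,M)$ pairs give $|\widehat\xi-\widetilde\xi|\le1$ with probability at least $1/2$. The total success probability is at least $(4\pi)^{-n}\beta/(16M)=M^{-O(1)}$. □

The order of the radius is optimal for lists of size $2^{o(p)}$. If $r=1$ and $c=0$, every $|\xi|\le\sqrt{2\log M}$ satisfies the hypothesis. Covering this ball at half its radius takes at least $2^p$ points.

## B Proofs and supporting analysis

We first relate correlations with halfspaces, activations, and waves, and then prove the two reductions.

### B.1 Halfspaces, activations, and waves

**Lemma B.1.** *Suppose $|Y|\le1$, the vector $Z$ has a density, and $\mathbb E(w\cdot Z)^2\le K^2$ for every unit $w$. If $|\mathbb E[Ys(Z)]|\le\delta\le1$ for all $s\in\mathcal H$, then for every activation $\psi$ and unit $w$,*

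$$|\mathbb E[Y\psi(w\cdot Z)]|\le4\sqrt\delta\,\|\psi\|_K.$$

*Proof.* The indicator of a halfspace is $(1+s)/2$. Hence, for $b>0$,

$$|\mathbb E[Y\mathbf1\{\pm w\cdot Z>b\}]|\le\min\{\delta,K^2/b^2\},$$

and the bound $\delta$ also holds at $b=0$. If $\psi$ has bounded variation, then $\psi-\psi(0)$ is almost everywhere an integral of these indicators with total weight at most $\operatorname{TV}(\psi)$. Its correlation with $Y$ is at most $\delta\operatorname{TV}(\psi)$. If $\psi$ is Lipschitz, the weights have density at most $\operatorname{Lip}(\psi)$ in absolute value. The correlation is then at most

$$2\operatorname{Lip}(\psi)\int_0^\infty\min\{\delta,K^2/b^2\}\,db=4K\sqrt\delta\operatorname{Lip}(\psi).$$

The constant term contributes at most $\delta|\psi(0)|$. □

For the opposite direction, let $\phi(t)=\operatorname{sign}(t-b)\mathbf1\{|t|\le A\}$, allowing $b=\pm\infty$. Let $\phi_\alpha$ be its convolution with $N(0,\alpha^2)$. Since $\|\phi\|_{L^1(\mathbb R)}\le2A$, Fourier inversion gives

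$$\phi_\alpha(t)=\mathbb E_{\omega\sim N(0,\alpha^{-2})}\big[J(\omega)e^{i\omega t}\big],\qquad|J|\le A/\alpha. \tag{10}$$

**Lemma B.2.** *Let $|r|\le1$, $\delta\in(0,1]$, and $M=512K\delta^{-5/2}$. If $|\mathbb E_\mu[rs]|\ge\delta$ for some $s\in\mathcal H$, then some $\xi$ with $|\xi|\le M$ satisfies $|\mathbb E_\mu[r(z)e^{-i\xi\cdot z}]|\ge1/M$.*

*Proof.* Write $s(z)=\operatorname{sign}(w\cdot z-b)$ with $|w|=1$. Take $A=4K/\sqrt\delta$ and $\alpha=\delta/16$, and make three replacements.

- Replacing $s$ by $\phi(w\cdot z)$ costs at most $K^2/A^2=\delta/16$.
- The density of $w\cdot z$ is at most $1/2$, and $\|\phi-\phi_\alpha\|_{L^1(\mathbb R)}\le\alpha\operatorname{TV}(\phi)\le4\alpha$. Replacing $\phi$ by $\phi_\alpha$ therefore costs at most $\delta/8$.
- Discarding $|\omega|>M$ in equation 10 costs at most $(A/\alpha)(\alpha M)^{-2}\le\delta/16$.

More than $\delta/2$ of the correlation remains. Some $|\omega|\le M$ therefore satisfies $|\mathbb E[re^{i\omega w\cdot z}]|\ge\delta\alpha/(2A)\ge1/M$. Take $\xi=-\omega w$. □

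### B.2 Proof of Theorem 4.1(a)

Fix a cycle in which some halfspace has $|\mathbb E[rs]|\ge\delta$, and take $\xi$ from Lemma B.2. By Lemma A.1, step 1 finds $\widehat\xi$ with $|\xi-\widehat\xi|\le6\sqrt n$, except with probability $\gamma^2/100$. Put $\zeta=\xi-\widehat\xi$. For one of the two choices of $\chi$,

$$|\mathbb E[r(z)\chi(z)e^{-i\zeta\cdot z}]|\ge1/(2M).$$

Let $Z=z+g'$ with fresh standard Gaussian $g'$. Replacing $z$ by $Z$ in the exponential multiplies this expectation by $e^{-|\zeta|^2/2}\ge e^{-18n}$. Thus $\cos(\zeta\cdot Z)$ or $\sin(\zeta\cdot Z)$ has correlation at least $e^{-18n}/(4M)$ with $r\chi$ in absolute value. Apply Lemma B.1 with second-moment bound $2K^2$:

$$\sup_{s\in\mathcal H}\mathbb E[r(z)\chi(z)s(z+g')]
\ \ge\ \left(\frac{e^{-18n}}{16M(1+12K\sqrt n)}\right)^2.$$

Since $K\le M$ and $n=O(\log M)$, the right side is $M^{-O(1)}$. Choose $C$ so that it is at least $2\gamma$ and so that $\gamma\le\delta$. Except with probability $\gamma^2/100$, one of the library calls then produces a candidate $v=q\chi$ with $\mathbb E[rv]\ge\gamma$.

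By Hoeffding's inequality, polynomially many labels make all estimates in step 3 accurate, except with probability $\gamma^2/100$. A union bound over the cycles leaves total failure probability below $0.1$. Assume that no failure occurs.

An accepted candidate has $\mathbb E[(f-h)v]\ge\gamma$ and $|v|\le1$. Clipping cannot increase the distance to $f$, so an update changes $\mathbb E(f-h)^2$ by at most $-2\gamma^2+\gamma^2=-\gamma^2$. This loss starts at no more than one, so the algorithm stops within the allowed cycles.

When it stops, every candidate has $\mathbb E[rv]<\gamma$. By the first part of the proof, $|\mathbb E[rs]|<\delta$ for every halfspace. The same bound holds for $h$ and $\operatorname{sign}h$, which are candidates with both signs. For $u\in\mathcal N_B$, Lemma B.1 gives $|\mathbb E[ru]|\le4B\sqrt\delta=\varepsilon/8$. This proves equation 5.

Equation 6 follows from

$$\mathbb E(f-u)^2-\mathbb E(f-h)^2=\mathbb E(h-u)^2+2\mathbb E[(f-h)(h-u)]\ge-\varepsilon. \tag{11}$$

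Equation 1 follows because, for every $s\in\mathcal H$,

$$\mathbb E[f\operatorname{sign}h]\ge\mathbb E|h|-\varepsilon/4\ge\mathbb E[hs]-\varepsilon/4\ge\mathbb E[fs]-\varepsilon/2.$$

There are $\mathrm{poly}(1/\gamma)$ trials and library calls, and evaluating $h$ takes $\mathrm{poly}(p,1/\gamma,T)$ time. The query locations do not depend on $h$ or on any label, and their number has a known bound. Finally, $\lambda X_\tau+\eta e$ is standard Gaussian and independent of $c$, so every query has law $\mu$. □

### B.3 Proof of Theorem 4.1(b)

**The instance.** Consider a table of $N$ independent rows $(c_j,Y_j,t_j)$, where $(c_j,Y_j)$ is a library example and $t_j$ is a uniform tag. Say that $z'\in\mathbb R^D$ *matches* $t$ if $z'\cdot t>\frac12|z'|\sqrt D$. Define $f(z,z')=Y_j$ for the least matching index $j$, and $f(z,z')=1$ if no tag matches.

By Hoeffding's inequality, a fixed vector matches a random tag with probability at most $e^{-D/8}$. With probability $1-O(e^{-\Omega(D)})$, a standard Gaussian $g'$ satisfies $|g'\cdot t|\le D/10$ and $|g'|^2\le3D/2$. Then $(t+g')\cdot t\ge0.9D$ and $|t+g'|^2\le2.7D$, so $t+g'$ matches $t$. The mislabeled fraction

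$$\varrho=\frac1N\sum_j\Pr_{g,g'}\{f(c_j+g,t_j+g')\ne Y_j\}$$

therefore has expectation $O(e^{-\Omega(D)})$. For large $C$, it is at most $\varepsilon/16$ with probability at least $0.99$.

**The simulation.** Run the query learner without constructing the table. When it requests a mean, draw a uniform index and, if the index is new, fill that row with a fresh example and tag. Answer queries using only the filled rows. Given the simulated history, the other rows remain independent. The simulated and true runs thus agree except with probability $TNe^{-D/8}\le0.01$. Let $Q$ be the simulated output.

**The guarantee.** For a function $V$ with values in $[-1,1]$, put

$$\widehat S(V)=\frac1N\sum_jY_j\,\mathbb E_{g,g'}V(c_j+g,t_j+g'),\qquad
S(V)=\mathbb E[Y\,V(c+g,t+g')].$$

The correlation of $V$ with $f$ on the tagged instance differs from $\widehat S(V)$ by at most $2\varrho$. Let $\mathrm{opt}$ be the supremum in equation 2. Fix a halfspace $s^*$ in the first $p$ coordinates with $S(s^*)\ge\mathrm{opt}-\varepsilon/8$.

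The output $Q$ depends on at most $T$ rows, and the remaining rows are independent of it. Chebyshev's inequality therefore gives $|\widehat S(V)-S(V)|\le\varepsilon/8$ with probability at least $0.99$ for each of $V=s^*$ and $V=Q$. When the query learner succeeds,

$$S(Q)\ge\widehat S(s^*)-\varepsilon-4\varrho-\varepsilon/8\ge\mathrm{opt}-\tfrac{13}8\varepsilon.$$

Return the function $q(c)$ that averages $Q(c+g,t+g')$ over $O(\varepsilon^{-2})$ fixed independent draws of $(g,t,g')$. With probability at least $0.99$, this loses at most another $\varepsilon/4$. The total failure probability is below $1/3$, and the running time is as stated. □

**Relation to prior work.** Feldman (2009) neutralizes queries by running a learner on an empirical distribution. The tags extend this idea to smoothed inputs. They also let the simulated sample be exponentially large, which is needed to keep it subgaussian in Section C.2.

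## C Proofs of the consequences

### C.1 Proof of Theorem 5.1

We bound the library problem by polynomial approximation, following the approach of Chandrasekaran et al. (2024) and Koehler & Wu (2025). We use the guarantee of $L^1$ polynomial regression (Kalai et al., 2008). For any distribution on $\mathbb R^p\times\{\pm1\}$, it runs in time $\mathrm{poly}(p^\ell,1/\gamma)$ and, with probability at least $2/3$, returns a binary classifier with error at most

$$\tfrac12\inf_{\deg P\le\ell}\mathbb E|Y-P(z)|+\gamma/4.$$

Let $\bar s(z)=\mathbb E_gs(z+g)$. Since $\mathbb E|Y-\bar s|=1-\mathbb E[Y\bar s]$, it suffices to approximate every $\bar s$ within $\gamma/2$ in $L^1(\mu)$.

Use equation 10 with $\alpha=1$ and $A=4K/\sqrt\gamma$. Replacing $\bar s$ by $\phi_1(w\cdot z)$ costs at most $2K^2/A^2=\gamma/8$. Discarding frequencies above $t_0=\sqrt{2\log(16A/\gamma)}$ costs at most $\gamma/8$. Replace each remaining exponential by its Taylor polynomial of degree $\ell-1$, and take real parts. This costs at most

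$$A\left(\frac{e\,t_0\,(\mathbb E|w\cdot z|^\ell)^{1/\ell}}{\ell}\right)^\ell,$$

which is at most $\gamma/8$ once the fraction is at most $1/2$ and $\ell\ge\log_2(8A/\gamma)$.

On $\mathcal G_\kappa$, take $K=2\kappa$. The $L^\ell$ norm of $w\cdot z$ is at most $2\kappa\sqrt\ell$, so $\ell=O(\kappa^2\log(K/\gamma))$ suffices. On $\mathcal B_\kappa$, take $K=2\kappa\sqrt p$. The norm is at most $\kappa\sqrt p+\sqrt\ell$, so $\ell=O(\kappa\sqrt{pL}+L)$ suffices. In both cases $1/\gamma\le p^{O(\ell)}$, and Theorem 4.1(a) completes the proof. □

### C.2 Proof of Theorem 5.3

Reducing noisy parity to halfspace learning follows Kalai et al. (2008) and Klivans & Kothari (2014). Embed a parity example as $c=a\sum_ib_i\mathbf e_i$, with orthonormal vectors $\mathbf e_i$ and $a\ge1$. Let $k=|S|$ and $\xi=\frac\pi{2a}\sum_{i\in S}\mathbf e_i$. Then $e^{i\xi\cdot c}$ equals the parity times a constant of modulus one, so

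$$|\mathbb E[Ye^{i\xi\cdot(c+g)}]|=\tfrac12e^{-\pi^2k/(8a^2)}.$$

With $K=\sqrt2\,a$, the corresponding sine and cosine have activation norm at most $4\sqrt k$. Lemma B.1 gives

$$\mathrm{opt}\ \ge\ \frac{e^{-\pi^2k/(4a^2)}}{4096\,k}.$$

In both parts we will ensure that

$$\frac{\pi^2k}{4a^2}\le\frac14\log\frac1\varepsilon,\qquad k\le\varepsilon^{-1/2}\log\frac1\varepsilon. \tag{12}$$

For small $\varepsilon$, these imply $\mathrm{opt}\ge4\varepsilon$. A solution of $\mathrm{Lib}(\nu,2\varepsilon)$ then has correlation at least $2\varepsilon$. With independent labels, every predictor has correlation zero. A constant number of runs, each tested on $O(\varepsilon^{-2})$ fresh examples, distinguishes the two cases. We use $\lfloor p/2\rfloor$ coordinates for $c$ and $D=\lceil p/2\rceil$ for the tag.

**Part (a).** Take $m=\lfloor p/2\rfloor$, the coordinate basis, $a=\kappa/\kappa_0$, and $k=\lfloor a^2\log(1/\varepsilon)/10\rfloor$. Then equation 12 holds, and $k_0\le k\le\sqrt m$ when $\varepsilon_0$ is small.

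We check that the tagged sample belongs to $\mathcal G_\kappa$. Each point $x_j=(c_j,t_j)$ has independent symmetric coordinates bounded by $a$. For unit $w$, the variable $\exp((w\cdot x_j)^2/(800a^2))$ has mean at most two and is bounded by $e^{p/800}\le N^{1/4}$. By Hoeffding's inequality, its empirical mean exceeds three with probability at most $e^{-2\sqrt N}$.

Take a union bound over a $1/2$-net of the sphere with at most $5^p$ points. With probability at least $0.99$, the empirical $L^\ell$ norm of $w\cdot x$ is $O(a\sqrt\ell)$ for all net points and all $\ell\ge2$. This norm is a seminorm in $w$, so passing to the sphere loses a factor of at most two. Hence $\nu^{[D]}\in\mathcal G_\kappa$ for a large enough constant $\kappa_0$.

We may assume $T\le m^k$, so $D\ge C\log(2T/\varepsilon)$ for large $p$. Theorem 4.1(b) and Assumption 5.2 give $\mathrm{poly}(p,T,1/\varepsilon)\ge m^{c_0k}$. Here $1/\varepsilon=e^{O(k)}$, and a small $\varepsilon_0$ makes $k$ larger than any prescribed constant. Thus $T\ge p^{\Omega(k)}$.

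**Part (b).** Take $m=\lfloor\kappa\sqrt{p\log(1/\varepsilon)}/7\rfloor\le p^{3/4}$. Form $c$ by repeating each value $\kappa b_i$ exactly $\lfloor p/(2m)\rfloor$ times and padding with zeros. This is the embedding above with $a^2\ge\kappa^2p/(4m)$, and every tagged sample lies in $\mathcal B_\kappa$. For all $k\le m$,

$$\frac{\pi^2k}{4a^2}\le\frac{\pi^2m^2}{\kappa^2p}\le\frac14\log\frac1\varepsilon,
\qquad k\le p\le\varepsilon^{-1/2},$$

so equation 12 holds. We may assume $T\le2^m$, so Theorem 4.1(b) again applies. It gives $\mathrm{poly}(p,T,1/\varepsilon)\ge2^{c_0m/\log m}$. Since $\log(p/\varepsilon)=o(m/\log m)$, we obtain $T\ge2^{\Omega(m/\log m)}$. □

### C.3 Proof of Corollary 5.4

For part (a), put $A=K\sqrt{k/\varepsilon}$ and $\alpha=\varepsilon/(\Lambda\sqrt k)$. Let $U_1$ be the convolution of $U\mathbf1\{|x|\le2A\}$ with $N(0,\alpha^2I_k)$. Then $|U_1-U|\le2\varepsilon$ on the ball of radius $A$, and $\Pr\{|Wz|>A\}\le\varepsilon$. Hence $\mathbb E|U_1(Wz)-U(Wz)|\le4\varepsilon$.

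Fourier inversion writes $U_1(Wz)$ as an integral of shifted cosines with weight density at most $(2A/\pi)^ke^{-\alpha^2|\omega|^2/2}$. Each cosine has activation norm at most $1+K|\omega|$. The integrated norm is therefore at most some $B=(2kK\Lambda/\varepsilon)^{O(k)}$. Equation 5 extends to this integral by scaling and Fubini's theorem, which gives $|\mathbb E[(f-h)U(Wz)]|\le9\varepsilon$. Apply the identity in equation 11, rescale $\varepsilon$, and use Theorem 5.1.

For part (b), take $u=\sum_js_j-k+1$ for an intersection and $u=\sum_js_j$ for a majority. In either case, $u\in\mathcal N_{4k}$ and $fu\ge1$. Since $|h|\le1$, we have $(f-h)u\ge|f-h|$ pointwise. Equation 5 gives

$$\Pr\{\operatorname{sign}h\ne f\}\le\mathbb E|f-h|\le\mathbb E[(f-h)u]\le\varepsilon/4,$$

and Theorem 5.1 with $B=4k$ gives the running time. □
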